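# The Triangle Inequality Halves the Regret of Learning User Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pays users to switch between $n$ items has to learn $n^2-n$ incentives. Hirnschall, Singla, Tschiatschek and Krause model these incentives as a hemimetric and let one learner per pair coordinate sporadically with the others. Their regret bound is no better than the bound for independent learners. We ask what the structure is worth in the worst case, and how often the learners must coordinate to benefit from it. For many items and long horizons, the triangle inequality reduces the minimax regret by a factor of exactly two. The full factor is attainable if and only if the coordination rate $\alpha$ satisfies $\alpha n\to\infty$, and nothing is gained if $\alpha n\to0$. A polynomial-time algorithm attains the optimal constant, whereas weighted projections give no worst-case gain at any rate. The proof identifies the leading regret constant of every constraint on triples with a Turán-type density, which we compute for hemimetrics.

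## 1 Introduction

Sharing economy platforms use discounts to steer users toward items they would otherwise ignore. The discount needed for a switch from item $i$ to item $j$ must be learned from accepted and rejected offers. These amounts are plausibly related: a direct switch should cost no more than a switch through a third item.

Hirnschall et al. (2018) build on this observation. Their algorithm, Coordinated Online Learning (CoOL), runs gradient descent for each of the $K=n^2-n$ pairs and occasionally projects onto the set of hemimetrics. In their experiments it outperforms Independent Online Learning (IOL). Their best guarantee after $T$ steps, however, is $\frac32\sqrt{KT}$ for both algorithms, with unit range and unit gradients (Hirnschall et al. 2017).

The order $\sqrt{KT}$ cannot be improved, since every vector in $[\frac12,1]^K$ is a hemimetric. Any worst-case value of the structure therefore lies in the leading constant. The usual analysis cannot detect it, because the hemimetrics include the all-zero and all-one vectors and so have the same diameter as the whole cube. We determine this constant and the amount of coordination it requires.

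### Our Contributions

- **Value of the structure:** Hemimetric structure halves the minimax regret, so a quarter of the users suffices for the same average regret. We also characterize the leading constant for every constraint on triples.
- **Rate of coordination:** The benefit appears at about one coordination per $n$ users. We prove this for all algorithms and all schedules.
- **Efficient coordination:** A polynomial-time algorithm attains the optimal constant without enforcing any triangle inequality. In contrast, CoOL has asymptotically the same worst-case regret as IOL.

## 2 Preliminaries

**Platform.** We scale the largest incentive to $1$. At step $t\in[T]$ a user arrives with a pair $z^t=(i^t,j^t)$ of distinct items and a private cost $c^t\in[0,1]$. The platform offers $p^t\in[0,1]$ and observes only whether $p^t\ge c^t$. We use the convex loss of Hirnschall et al. (2018),
$$l^t(p)=(p-c^t)_++\kappa\,(c^t-p)_+,$$
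where $\kappa>0$ is fixed. Their case study has $\kappa=2$. We write $G=\max(1,\kappa)$.

**Structure.** Let $S=[0,1]^K$. A *constraint on triples* is a closed set $P\subseteq[0,1]^3$, not necessarily convex, that contains some point $(a,a,a)$. It defines
$$S_P=\{w\in S:\ (w_{ik},w_{kj},w_{ij})\in P\text{ for all distinct }i,j,k\}.$$
The hemimetrics are $S^*=S_\triangle$, where $\triangle=\{(a,b,c)\in[0,1]^3:c\le a+b\}$.

**Coordination.** A schedule $\xi\in\{0,1\}^T$ is fixed in advance. After each step with $\xi^t=1$, the learners pool all their observations. The offer $p^t$ may depend on $t$, on $z^t$, on the pooled observations, on earlier observations for the pair $z^t$, and on shared random bits.

**Objective.** The regret against $S'\subseteq S$ is
$$\mathrm{Regret}(T)=\sum_t l^t(p^t)-\min_{w\in S'}\sum_t l^t(w_{z^t}).$$
Let $V(S',T,\xi)$ be the infimum over algorithms of the worst-case expected regret under $\xi$. The worst sequence of users may depend on $\xi$. Let $V(S',T,\alpha)$ be the minimum over schedules with at most $\alpha T$ coordination steps. Unless stated otherwise, limits are taken as $n\to\infty$ and $T/n^2\to\infty$, with $\kappa$ and $P$ fixed.

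## 3 Learning with Structural Information

### Measuring Structure via Boxes

A *$P$-box* on $m$ items is a pair of vectors $\ell\le u$ in $[0,1]^{m(m-1)}$ such that every corner, meaning every $w$ with $w_z\in\{\ell_z,u_z\}$ for all $z$, lies in $S_P$. Define
$$\pi_m(P)=\max_{P\text{-boxes}}\ \frac1{m(m-1)}\sum_z(u_z-\ell_z)^2 .$$
Averaging over subsets of items shows that $\pi_m(P)$ is non-increasing in $m$. We call its limit $\pi(P)$ the *box density*.

Two quite different boxes show that $\pi(\triangle)\ge\frac14$.

**All pairs, half the range.** Every entry ranges over $[\frac12,1]$.

**A quarter of the pairs, the full range.** Split the items into halves $H$ and $L$. Entries in $H\times L$ range over $[0,1]$, and all others equal $1$. The Airbnb experiment of Hirnschall et al. (2018) uses exactly such pairs, from frequently reviewed to rarely reviewed apartments.

### Our Algorithm

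Each offer is the sum of a *center* $v^t_z$, which a coordinator updates every $B$ steps, and an *offset* $y_z$, which belongs to the learner of pair $z$.

> **Algorithm 1: Center and Offset Learning**
>
> **Input:** learning rate $\eta>0$, period $B$, a coordinator.
>
> **Initialize:** $y_z=\eta(\kappa-1)/2$ for all $z$.
>
> For $t=1,\dots,T$, with $z=z^t$:
> 1. Set $\hat p^t=v^t_z+y_z$ and offer $\hat p^t$ clipped to $[0,1]$.
> 2. Set $g^t=1$ if $\hat p^t\ge0$ and the offer is accepted. Otherwise set $g^t=-\kappa$.
> 3. Update $y_z\leftarrow y_z-\eta g^t$.
> 4. If $B$ divides $t$, let the coordinator compute $v^{t+1}$. Otherwise keep $v^{t+1}=v^t$.

The coordinator treats each block of $B$ steps as one round with linear loss $v\mapsto\sum_{t\in\text{block}}g^tv_{z^t}$. We use two coordinators.

**Finite coordinator.** It runs exponential weights over a finite set $\mathcal M\subset[0,1]^{n\times n}$ and outputs the weighted mean.

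**Semidefinite coordinator.** Let $\mathcal E$ be the set of positive semidefinite $2n\times2n$ matrices with diagonal entries at most $1$. Given parameters $k$ and $\lambda$, it outputs $v_{ij}=\sqrt k\,X_{i,n+j}$, where $X\in\mathcal E$ minimizes the past loss minus $\lambda\log\det(I+X)$.

**Relation to existing approaches.** The offsets perform gradient descent (Zinkevich 2003). Adding the predictions of two learners is a device of Cutkosky (2019). The semidefinite coordinator follows Hazan, Kale and Shalev-Shwartz (2012), with the regularizer of Christiano (2014). Our contribution is to show that this combination has the optimal constant.

## 4 Performance Guarantees and Analysis

All proofs are in the supplement.

### General Bounds

**Theorem 1.** *Let $P$ be a constraint on triples. If $\alpha n\to\infty$, then*
$$V(S_P,T,\alpha)=\Big(\tfrac12\sqrt{\pi(P)}+o(1)\Big)\,n\sqrt{\kappa T}.$$
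*The lower bound holds for every schedule. The upper bound is attained in polynomial time by Algorithm 1 with the semidefinite coordinator. Without structure, $V(S,T,\xi)=(\frac12+o(1))\,n\sqrt{\kappa T}$ for every schedule.*

The algorithm depends on $P$ only through the number $\eta$.

### Bounds for the Hemimetric Structure

Averaging the triangle inequalities shows that a $\triangle$-box has mean side length at most $\frac12$. This gives only $\pi(\triangle)\le\frac12$. The correct value comes from the following weighted analogue of Mantel's theorem.

**Theorem 2.** *Every $\triangle$-box on $m$ items satisfies $\sum_z(u_z-\ell_z)^2\le m^2/4+2m$. Hence $\pi(\triangle)=\frac14$.*

With enough coordination, learning a whole hemimetric is therefore asymptotically exactly as hard as learning the $n^2/4$ unrelated incentives in $H\times L$. The next theorem says how much coordination is enough.

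**Theorem 3.** *The ratio $\Gamma=V(S^*,T,\alpha)/V(S,T,\alpha)$ tends to $\frac12$ if and only if $\alpha n\to\infty$. More precisely:*

**(a)** *For all $3\le n\le T$ and $B\le n$, Algorithm 1 with a finite coordinator has regret against $S^*$ at most*
$$\Big(\tfrac14+O\big((B/n)^{1/18}\big)\Big)\,n\sqrt{\kappa T}.$$

**(b)** *If $\alpha n\le A$ for a fixed integer $A\ge1$, then $\Gamma\ge\frac14\big(1+\sqrt{1+1/(2A)}\big)-o(1)$.*

**(c)** *If $\alpha n\to0$, then $\Gamma\to1$. Moreover, $V(S^*,T,\xi)/V(S,T,\xi)\to1$ already for the schedule $\xi$ of period $n-1$.*

Thus a period $o(n)$ yields the entire benefit, and the period $n-1$ yields none of it.

### Performance of Weighted Projections

**Theorem 4.** *Let $\kappa=1$, fix $n\ge3$ and $\eta>0$, and let $T\to\infty$. For every schedule and initialization, CoOL with exact projections and learning rate constant $\eta$ has worst-case regret against $S^*$ equal to*
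$$\Big(\frac1{2\eta}+\eta+o(1)\Big)\sqrt{KT}.$$

The empty schedule gives IOL, so the projections do not change the worst case to first order. The best constant is $\sqrt2$, compared with $\frac14$ for Algorithm 1 when $n$ is large. Of this gap, a factor $2$ comes from the structure. The remaining factor $2\sqrt2$ is already available to independent learners tuned to the horizon.

## 5 Related Work

**Learning hemimetrics.** Singla, Tschiatschek and Krause (2016) learn a fixed hemimetric from actively chosen queries. Our protocol is that of Hirnschall et al. (2017, 2018). The 2017 paper proves a benefit of coordination for shared parameters with a fixed loss and batched arrivals. We know of no earlier worst-case regret separation for hemimetrics.

**Metric polytopes and containers.** Kozma et al. (2021) show that the volume of the symmetric metric polytope is governed by the cube $[\frac12,1]^{\binom n2}$, and Balogh and Wagner (2016) count discrete metrics. Falgas-Ravry et al. (2021) approximate general hereditary bodies by few boxes, using the containers of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015). We take the idea of covering by boxes from this line of work. Our Lemma 1 is an elementary version, in the spirit of Frieze and Kannan (1999), whose centers have low rank. The extremal problem differs: log-volume is concave in the side lengths, while regret depends on their squares.

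**Multi-task and distributed online learning.** Cesa-Bianchi et al. (2022) bound regret by the variance of the tasks around a common mean. Kanade, Liu and Radunović (2012) trade regret against communication for experts. Repeating a loss before the learner can react, as our lower bound does across pairs, goes back to work on delayed feedback (Weinberger and Ordentlich 2002).

## 6 Conclusions and Future Work

Hemimetric structure is worth a factor of two in minimax regret, provided the learners coordinate much more often than once per $n$ users. Several questions remain.

**Intermediate rates.** We do not know the limit of $\Gamma$ when $\alpha n$ tends to a positive constant.

**Small markets.** Our error terms decay slowly, and only polylogarithmically for the semidefinite coordinator. The results do not predict performance for ten or twenty items, and they do not contradict the empirical gains reported for CoOL.

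**Other models.** We treat the convex surrogate loss and a known horizon. Our lower bounds on coordination use the adversary's knowledge of the schedule, so a secret random schedule might do better.

---

## A Outline of the Supplement

Section B recalls three standard facts. Section C analyzes the offsets and the coordinators. Section D constructs the centers and the adversary. Sections E to H prove the theorems.

## B Preliminaries

The norm $\|\cdot\|$ is Euclidean over the $K$ pairs and ignores diagonal entries.

**(F1)** Suppose that in each of $N$ rounds the losses of the experts in $\mathcal M$ lie in an interval of length $L$. Then tuned exponential weights has regret at most $L\sqrt{(N/2)\ln|\mathcal M|}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

**(F2)** Suppose that $N$ convex losses are $L$-Lipschitz and that $R$ is $\sigma$-strongly convex in the same norm. Then follow-the-regularized-leader has regret at most $\max R-\min R+NL^2/\sigma$ (Shalev-Shwartz 2012, Theorem 2.11).

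**(F3)** For nonnegative vectors, say that $y$ *dominates* $x$ if, for every $r$, the $r$ largest entries of $x$ sum to at most the $r$ largest entries of $y$. Then $\sum x_i^2\le\sum y_i^2$. To see this, sort both vectors and apply summation by parts to $\sum(y_i-x_i)(y_i+x_i)$.

## C Propositions

Write $\mathrm{Coord}(v)=\sum_tg^t(v^t_{z^t}-v_{z^t})$ for the coordinator's regret against $v$.

**Proposition 1.** *Let $\eta=\rho/\sqrt{\kappa T}$. For all $w\in S$ and all $v$ with $\|w-v\|\le\rho$, Algorithm 1 satisfies*
$$\sum_t\big(l^t(p^t)-l^t(w_{z^t})\big)\le\rho\sqrt{\kappa T}+\mathrm{Coord}(v).$$

*Proof.* Since $c^t\in[0,1]$, clipping does not increase the loss, and $g^t=1$ exactly when $\hat p^t\ge c^t$. Thus $g^t$ is a subgradient at $\hat p^t$, and the left side is at most $\sum_tg^t(\hat p^t-w_{z^t})$.

Fix a pair $z$ that occurs $\tau$ times, and let $\Theta$ be the sum of its gradients. Both possible gradients satisfy $g^2=\kappa+(1-\kappa)g$. Summing over the steps of this pair,
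$$\sum g^ty^t_z=\frac{\eta(\kappa-1)}2\Theta-\frac\eta2\Big(\Theta^2-\sum(g^t)^2\Big)=\frac{\eta\kappa\tau}2-\frac\eta2\Theta^2 .$$
Maximizing over $\Theta$ gives
$$\sum g^t\big(y^t_z-(w_z-v_z)\big)\le\frac{\eta\kappa\tau}2+\frac{(w_z-v_z)^2}{2\eta}.$$
Now sum over $z$ and add $\mathrm{Coord}(v)$. ∎

**Proposition 2.** *Let $B\le T$.*

*(i) The finite coordinator has $\mathrm{Coord}(v)\le G\sqrt{BT\ln|\mathcal M|}$ for all $v\in\mathcal M$.*

*(ii) With $\lambda=2G\sqrt{kBT/n}$, the semidefinite coordinator has $\mathrm{Coord}(v)\le7G\sqrt{knBT}$ for all $v\in[0,1]^{n\times n}$ with at most $k$ distinct rows.*

*Proof.* There are $N\le2T/B$ blocks. Part (i) is (F1) with $L=GB$.

For (ii), list the distinct rows as $r^1,\dots,r^k$, padding with zero rows. Assign to row $i$ the vector $k^{1/4}e_a$, where $r^a$ is that row. Assign to column $j$ the vector $k^{-1/4}(r^1_j,\dots,r^k_j)$. These $2n$ vectors have squared norm at most $\sqrt k$. Their Gram matrix divided by $\sqrt k$ therefore lies in $\mathcal E$, and it represents $v$.

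Let $X\in\mathcal E$ and $Y=I+X$. By Hadamard's inequality, $0\le\log\det Y\le2n\ln2$. The second derivative of $-\log\det Y$ in a symmetric direction $Z$ is $\|Y^{-1/2}ZY^{-1/2}\|_F^2$, and
$$|Z_{ab}|\le\sqrt{Y_{aa}Y_{bb}}\;\|Y^{-1/2}ZY^{-1/2}\|_F\le2\,\|Y^{-1/2}ZY^{-1/2}\|_F .$$
So the regularizer is $\lambda/4$-strongly convex in the entrywise maximum norm. The block losses are $\sqrt k\,GB$-Lipschitz in that norm. By (F2), the regret is at most
$$2\lambda n\ln2+8kG^2BT/\lambda\le7G\sqrt{knBT}.\qquad∎$$

The log-determinant program can be solved to entrywise accuracy $1/(T\sqrt k)$ in polynomial time. This adds at most $G$ to the regret.

## D Lemmas

### Centers

**Lemma 1.** *Let $3\le q\le n$. There is a set $\mathcal M_q\subset[0,1]^{n\times n}$ with $\ln|\mathcal M_q|\le3nq^{16}$, whose members have at most $2^{q^{16}}$ distinct rows, with the following property. For every $P$ and every $D\in S_P$ with entries in $\{1/q,2/q,\dots,1\}$, some $v\in\mathcal M_q$ satisfies*
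$$\|D-v\|^2\le\frac{n^2}4\Big(\pi_q(P)+\frac5q\Big).$$

*Proof.* Put $\delta=q^{-4}$ and $\varepsilon=q^{-15}$.

**Step 1: Pruning.** For each of the $q$ values $a$, let $E_a=\{z:D_z=a\}$, and let $C_a$ initially contain all $K$ pairs. While there are a value $a$ and a rectangle $R=I\times J\subseteq[n]^2$ with
$$|C_a\cap R|\ge\varepsilon n^2\quad\text{and}\quad|E_a\cap C_a\cap R|\le\delta\,|C_a\cap R|,$$
delete $R$ from $C_a$. There are at most $q/\varepsilon=q^{16}$ deletions.

Call $z$ *lost* if $z\notin C_{D_z}$ at the end. At most $\delta qn^2=n^2/q^3$ pairs are lost. At termination, all $a$ and $R$ satisfy
$$|C_a\cap R|\le\varepsilon n^2+|E_a\cap R|/\delta.\tag{1}$$

**Step 2: The center.** The *list* of $z\in[n]^2$ consists of the values $a$ for which no rectangle deleted from $C_a$ contains $z$. Let $\ell_z$ and $u_z$ be its smallest and largest elements, with $\ell_z=u_z=1$ if the list is empty. Set $v=(\ell+u)/2$.

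Let $\mathcal M_q$ consist of the matrices defined in this way by arbitrary sequences of $q^{16}$ triples $(a,I,J)$, allowing empty rectangles. Then $|\mathcal M_q|\le(q4^n)^{q^{16}}\le e^{3nq^{16}}$. Row $i$ is determined by which of the sets $I$ contain $i$, so there are at most $2^{q^{16}}$ distinct rows.

**Step 3: Few bad triples.** For sets of pairs $F_1,F_2,F_3$, let $N(F_1,F_2,F_3)$ count the triples $(i,k,j)$ with $(i,k)\in F_1$, $(k,j)\in F_2$ and $(i,j)\in F_3$. If $(a,b,c)\notin P$, then $N(E_a,E_b,E_c)=0$.

Choose one of the three positions, and fix the item that does not occur in its pair. The other two conditions then confine that pair to a rectangle. By (1), replacing $E$ with $C$ in this position turns a count $N$ into at most $\varepsilon n^3+N/\delta$. Three replacements give $N(C_a,C_b,C_c)\le3\varepsilon n^3/\delta^2$.

Call an ordered triple of distinct items *bad* if some choice from its three lists violates $P$. Summing over $(a,b,c)$, there are at most $3n^3/q^4$ bad triples.

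**Step 4: Sampling.** A uniformly random set of $q$ items contains a given pair with probability at most $(q/n)^2$, and a given triple with probability at most $(q/n)^3$. With probability at least $1-4/q$ it contains no lost pair and no bad triple. In that case $(\ell,u)$ restricts to a $P$-box on it.

Taking expectations, the mean of $(u_z-\ell_z)^2$ over all $K$ pairs is at most $\pi_q(P)+4/q$. Every pair that is not lost has $|D_z-v_z|\le(u_z-\ell_z)/2$. The lost pairs contribute at most $n^2/q^3\le n^2/(4q)$ to $\|D-v\|^2$. ∎

### The Adversary

A *free family* in $S'$ consists of disjoint sets of pairs $Z_1,Z_2,\dots$, called *bundles*, with levels $\ell_k\le u_k$. We require that for every choice of $a_k\in\{\ell_k,u_k\}$, some $w\in S'$ equals $a_k$ on $Z_k$ for all $k$. Put $s_k=u_k-\ell_k$.

A *slot* is an interval of steps with $\xi^t=0$ except possibly at its last step. Every single step is a slot.

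**Lemma 2.** *Let a free family in $S'$ be split into at most two classes. Suppose the bundles of class $\nu$ have a common size $b_\nu\le n$, and put $W_\nu=b_\nu\sum_{k\in\text{class }\nu}s_k^2$. Suppose class $\nu$ is assigned slots of length $b_\nu$ that cover $T_\nu$ steps, all slots being disjoint. Then*
$$V(S',T,\xi)\ge\frac12\sum_\nu\sqrt{\kappa W_\nu T_\nu}-o(n\sqrt T),$$
*uniformly over families and schedules.*

*Proof.* Fix $\gamma\in(0,1)$. Discard any class with $W_\nu<\gamma n^2$ or $T_\nu<\gamma T$. This changes the claimed bound by at most $n\sqrt{\gamma\kappa T}$. For each remaining class put
$$h_\nu=(1-\gamma)\sqrt{\kappa T_\nu/W_\nu}=\Theta(\sqrt T/n).$$

**Step 1: The sequence.** A *fresh cost* is $0$ with probability $\kappa/(1+\kappa)$ and $1$ otherwise, independently of the past. Its loss is affine on $[0,1]$, with a slope $g\in\{1,-\kappa\}$ of mean $0$ and variance $\kappa$.

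Within each class, the adversary treats the bundles one after another. In each slot it draws one fresh cost and presents every pair of the current bundle once with that cost. Let $X_k$ be the sum of the slopes drawn for bundle $k$, one per slot. The bundle is finished as soon as $|X_k|\ge h_\nu s_k$. Every unused step gets a fixed pair and its own fresh cost.

**Step 2: The slots suffice.** With unlimited slots, the bundles would need independent numbers $\sigma_k$ of slots. The square of the walk minus $\kappa$ times its number of steps is a martingale. Hence, from any unfinished position, the expected remaining time is at most $\mu_k=(h_\nu s_k+G)^2/\kappa$. So $\mathbf E\sigma_k\le\mu_k$. Since $\sigma_k^2\le2\sum_{0\le r<\sigma_k}(\sigma_k-r)$, also $\mathbf E\sigma_k^2\le2\mu_k^2$.

The number of steps needed by the class, $b_\nu\sum_k\sigma_k$, thus has mean at most
$$h_\nu^2W_\nu/\kappa+O(n^2h_\nu)=(1-\gamma)^2T_\nu+o(T)$$
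and variance $O(b_\nu n^2h_\nu^4)=O(T^2/n)$. By Chebyshev's inequality, all bundles finish with probability $1-o(1)$.

**Step 3: The regret.** Within a slot no pair repeats and no observations are pooled. So $p^t$ is independent of the current slope $g^t$, and $\mathbf E[g^tp^t]=0$.

Choose $w\in S'$ equal to $u_k$ on $Z_k$ if the final $X_k$ is negative, and to $\ell_k$ otherwise. This choice is independent of the costs in unused steps. Also $\mathbf EX_k=0$, because $X_k$ is a finite sum of martingale differences. The expected regret is therefore at least
$$-\mathbf E\sum_tg^tw_{z^t}=\sum_k\frac{|Z_k|\,s_k}2\,\mathbf E|X_k|\ge(1-o(1))\sum_\nu\frac{h_\nu W_\nu}2 .$$
The random sequence does not depend on the algorithm, so some fixed sequence attains this bound. Finally let $\gamma\to0$. ∎

## E Proof of Theorem 1

**Step 1: Lower bound.** An optimal $P$-box on $n$ items is a free family of single pairs with $W=K\pi_n(P)\ge K\pi(P)$. Apply Lemma 2 with $T$ slots of length one.

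**Step 2: No structure.** Step 1 with $P=[0,1]^3$ gives the lower bound for $S$. For the upper bound, apply Proposition 1 with $v^t=v\equiv\frac12$ and $\rho=n/2$. This needs no coordination.

**Step 3: Rounding.** Let $\phi(x)=\max(1,\lceil qx\rceil)/q$. Let $P_q$ be the set of points of $[0,1]^3$ within maximum-norm distance $1/q$ of $P$. For $w\in S_P$, the entrywise rounding $D=\phi(w)$ lies in $S_{P_q}$, and $\|w-D\|\le n/q$. By Lemma 1, $w$ is within distance
$$\rho=n\Big(\tfrac12\sqrt{\pi_q(P_q)+5/q}+1/q\Big)$$
of a member of $\mathcal M_q$.

For fixed $m$, any limit of $P_q$-boxes on $m$ items as $q\to\infty$ is a $P$-box, because $P$ is closed. By monotonicity and compactness,
$$\limsup_q\pi_q(P_q)\le\limsup_q\pi_m(P_q)\le\pi_m(P).$$
Letting $m\to\infty$ shows that $\rho\le(\frac12\sqrt{\pi(P)}+o(1))\,n$ as $q\to\infty$.

**Step 4: Combination.** Take $B=\lceil1/\alpha\rceil=o(n)$. Let $q\to\infty$ so slowly that $k=2^{q^{16}}\le\sqrt{n/B}$. By Propositions 1 and 2(ii), the regret is at most
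$$\rho\sqrt{\kappa T}+7G\,(B/n)^{1/4}\,n\sqrt T+G\le\Big(\tfrac12\sqrt{\pi(P)}+o(1)\Big)n\sqrt{\kappa T}.\qquad∎$$

## F Proof of Theorem 2

**Preparation.** Write $s=u-\ell$. A $\triangle$-box satisfies
$$\ell_{ij}\le1-s_{ij},\qquad \ell_{ij}+s_{ij}\le\ell_{ik}+\ell_{kj}\qquad\text{for distinct }i,j,k.\tag{2}$$
We use induction on $m$, the case $m=0$ being trivial. Call a set $U$ of $r\in\{1,2,3\}$ items *removable* if every $x\notin U$ has
$$\sum_{y\in U}(s_{xy}^2+s_{yx}^2)\le r/2 .$$
If such a set exists, induction gives
$$\sum_zs_z^2\le\frac{(m-r)^2}4+2(m-r)+\frac{r(m-r)}2+r(r-1)\le\frac{m^2}4+2m .$$
So assume that no set is removable. We derive a contradiction. Let $M$ be the largest side length. Since single items are not removable, $M>\frac12$.

**Step 1: Short cycles.** Let $C$ be a directed cycle through a set $U$ of two or three items, and let $\ell(C)$ be the sum of $\ell$ over its arcs. For $x\notin U$ and an arc $(y,y')$ of $C$, (2) gives
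$$s_{xy'}\le\ell_{yy'}+\ell_{xy}-\ell_{xy'},\qquad s_{yx}\le\ell_{yy'}+\ell_{y'x}-\ell_{yx}.$$
Summing around the cycle, both $\sum_{y\in U}s_{xy}$ and $\sum_{y\in U}s_{yx}$ are at most $\ell(C)$. Since $U$ is not removable, we obtain:

$(\ast)$ *Some vector in $[0,M]^U$ has sum at most $\ell(C)$ and sum of squares greater than $|U|/4$.*

**Step 2: A longest side.** Let $s_{ij}=M$. Since $\{i,j\}$ is not removable, there is a third item $k$ for which the numbers
$$a=s_{jk},\qquad b=s_{ki},\qquad e=s_{ik},\qquad f=s_{kj}$$
satisfy
$$a^2+b^2+e^2+f^2>1.\tag{3}$$
Let $C$ be the cycle $i\to j\to k\to i$. By (2),
$$\ell(C)\le3-M-a-b,\tag{4}$$
$$\ell_{ik}+e\le\ell_{ij}+\ell_{jk},\qquad\ell_{kj}+f\le\ell_{ki}+\ell_{ij},\qquad\ell_{ij}+M\le\ell_{ik}+\ell_{kj}.\tag{5}$$
Adding all three inequalities in (5) gives $M+e+f\le\ell(C)$, so
$$a+b+e+f\le3-2M.\tag{6}$$
Adding the first and third gives $M+e\le\ell_{jk}+\ell_{kj}\le2-a-f$. Adding the second and third gives $M+f\le\ell_{ki}+\ell_{ik}\le2-b-e$. Thus
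$$a+e+f\le2-M,\qquad b+e+f\le2-M.\tag{7}$$
In each of three ranges of $M$, we now find a vector that dominates $(a,b,e,f)$ and has sum of squares at most $1$. By (F3), this contradicts (3).

**Step 3: The range $\frac45\le M\le1$.** By (6), the vector $(M,3-3M,0,0)$ dominates. Its sum of squares is $1+2(5M-4)(M-1)\le1$.

**Step 4: The range $\frac23\le M<\frac45$.** Three numbers in $[0,\frac45]$ with sum at most $1$ have sum of squares at most $\frac{17}{25}<\frac34$. So $(\ast)$ gives $\ell(C)>1$, and (4) gives $a+b<2-M$. Together with (7), any two of $a,b,e,f$ sum to at most $2-M$.

With (6), it follows that $(M,2-2M,1-M,0)$ dominates. Its sum of squares is $1+2(3M-2)(M-1)\le1$.

**Step 5: The range $\frac12<M<\frac23$.** Put $\theta=\sqrt{1/2-M^2}$. Then $\theta<M$ and $M+\theta\le1$. Two numbers in $[0,M]$ with sum at most $M+\theta$ have sum of squares at most $\frac12$. So by $(\ast)$, the sum of $\ell$ over any cycle through two items exceeds $M+\theta$. The first two inequalities in (5) then give
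$$M+\theta<\ell_{ki}+\ell_{ik}\le\ell(C)-e,\qquad M+\theta<\ell_{jk}+\ell_{kj}\le\ell(C)-f .$$
By (4), both $a+b+e$ and $a+b+f$ are at most $3-2M-\theta$. By (7) and $M+\theta\le1$, so are the other two sums of three.

Next, $3-2M\le2M+2\theta$. Indeed, this follows from $(\frac32-2M)^2\le\frac12-M^2$, which is equivalent to $(M-\frac12)(M-\frac7{10})\le0$.

Hence any three of $a,b,e,f$ sum to at most $2M+\theta$, and by (6) all four sum to at most $2M+2\theta$. So $(M,M,\theta,\theta)$ dominates, and its sum of squares is $1$.

This completes the induction and shows $\pi(\triangle)\le\frac14$. The box $[\frac12,1]^{m(m-1)}$ gives equality. ∎

## G Proof of Theorem 3

**Step 1: Part (a).** The rounding map $\phi$ of Section E is non-decreasing and subadditive on $[0,\infty)$, so it maps $S^*$ into $S^*$. For $q\ge3$, Theorem 2 gives
$$\pi_q(\triangle)\le\frac14+\frac9{4(q-1)}\le\frac14+\frac4q .$$
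By Lemma 1, every $w\in S^*$ is within distance $\frac n2\sqrt{1/4+9/q}+\frac nq\le(\frac14+\frac6q)n$ of $\mathcal M_q$. Propositions 1 and 2(i) bound the regret by
$$\Big(\frac14+\frac6q\Big)n\sqrt{\kappa T}+Gq^8\sqrt{3nBT}.$$
Take $q=\max\{3,\lceil(n/B)^{1/18}\rceil\}$.

**Step 2: A family of hemimetrics.** Partition the items into a set $H$ and further sets called *groups*. For each group $\Lambda$ and each $i\in H\cup\Lambda$, choose a bit $a_{i,\Lambda}$ and set
$$w_{ij}=a_{i,\Lambda}\qquad\text{for all }j\in\Lambda\setminus\{i\}.$$
Set all other entries to $1$.

Suppose $w_{ik}=w_{kj}=0$ for distinct $i,j,k$. Then $k$ lies in a group $\Lambda$ with $a_{i,\Lambda}=0$. Since $k\notin H$, the equation $w_{kj}=0$ forces $j\in\Lambda$, and so $w_{ij}=0$. Hence $w\in S^*$ for every choice of bits.

In a group of size $b+1\ge2$, each bit controls at least $b$ pairs, and we take $b$ of them as a bundle. In a group of size one, each bit with $i\in H$ controls one pair, which we take as a bundle. These bundles form a free family with levels $0$ and $1$.

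**Step 3: Available slots.** A schedule with at most $\alpha T$ coordination steps cuts the horizon into at most $\alpha T+1$ blocks. Disjoint slots of length $b$ can therefore cover at least $T-(\alpha T+1)b$ steps.

**Step 4: Part (c).** Take $H=\emptyset$ and a single group. Then $b=n-1$ and $W=K$. If $\alpha n\to0$, or if the schedule has period $n-1$, slots of length $n-1$ cover $(1-o(1))T$ steps. Lemma 2 gives regret at least $(\frac12-o(1))\,n\sqrt{\kappa T}$. This matches the value for $S$ in Theorem 1, which is an upper bound because $S^*\subseteq S$.

**Step 5: Part (b).** Take $|H|=\lfloor n/2\rfloor$ and $b=\lfloor n/(4A)\rfloor$. Form $A$ groups of size $b+1$, and let every remaining item be its own group. The bundles of size one and of size $b$ have, respectively,
$$W_1=\Big(\frac18+o(1)\Big)n^2,\qquad W_2=Ab\,(|H|+b+1)=\Big(\frac18+\frac1{16A}+o(1)\Big)n^2 .$$
Slots of length $b$ can cover at least $3T/4-n$ steps. Keep enough of them to cover $T/2+O(n)$ steps, and use all other steps as slots of length one. Lemma 2 gives
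$$V(S^*,T,\alpha)\ge\frac18\Big(1+\sqrt{1+\frac1{2A}}-o(1)\Big)n\sqrt{\kappa T}.$$
Dividing by $V(S,T,\alpha)$ proves (b).

**Step 6: Combination.** If $\alpha n\to\infty$, Theorems 1 and 2 give $\Gamma\to\frac12$. Otherwise $\alpha n$ is bounded along a subsequence, and (b) keeps $\Gamma$ away from $\frac12$ there. ∎

## H Proof of Theorem 4

**Preparation.** Let $\tau^t_z$ count the occurrences of $z$ up to step $t$, and put $\|x\|_t^2=\sum_z\sqrt{\tau^t_z}\,x_z^2$. CoOL keeps a vector $w^t\in S$ and offers $w^t_{z^t}$. It receives $g^t=1$ on acceptance and $g^t=-1$ on rejection. With $\tau=\tau^t_{z^t}$, it subtracts $\eta g^t/\sqrt\tau$ from coordinate $z^t$ to obtain $\tilde w^{t+1}$. If $\xi^t=1$, then $w^{t+1}$ is a $\|\cdot\|_t$-nearest point of $S^*$, with ties broken by any fixed rule. Otherwise $w^{t+1}$ is $\tilde w^{t+1}$ clipped to $S$.

Fix $w\in S^*$ and define
$$x^t=w^t_{z^t}-w_{z^t},\qquad\Phi^t=\|w^{t+1}-w\|_t^2,\qquad J^t=\|w^{t+1}-\tilde w^{t+1}\|_t^2,$$
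so that $\Phi^0=0$. Both updates are $\|\cdot\|_t$-projections onto convex sets that contain $w$. Hence $\Phi^t+J^t\le\|\tilde w^{t+1}-w\|_t^2$. Expanding the right side gives
$$2\eta g^tx^t+J^t\le\Phi^{t-1}-\Phi^t+\big(\sqrt\tau-\sqrt{\tau-1}\big)(x^t)^2+\frac{\eta^2}{\sqrt\tau},\tag{8}$$
with equality whenever $w^{t+1}=\tilde w^{t+1}$.

**Step 1: Upper bound.** Summing (8) up to any time $T'$ and using $|x^t|\le1$,
$$\sum_{t\le T'}(2\eta g^tx^t+J^t)\le(1+2\eta^2)\sum_z\sqrt{\tau_z^{T'}}\le(1+2\eta^2)\sqrt{KT'}.\tag{9}$$
By convexity, the regret is at most $(\frac1{2\eta}+\eta)\sqrt{KT}$.

**Step 2: Holding the iterate.** For the lower bound, fix $\varepsilon\in(0,\frac1{10})$. Present the pairs cyclically, in $N=\lfloor T/K\rfloor$ sweeps. The fewer than $K$ leftover steps change the regret by $O(1)$. Until Step 3, use cost $0$ if the offer is at least $1-\varepsilon$, and cost $1$ otherwise. Since CoOL is deterministic, this defines a fixed sequence.

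For $w\equiv1-\varepsilon$ we have $g^tx^t=|x^t|$. By (9), some sweep between $k/2$ and $k$ has $\sum(|x^t|+J^t)=O(k^{-1/2})$. In that sweep each coordinate is within $O(k^{-1/2})$ of $1-\varepsilon$ when visited. Each step moves the iterate by $O(k^{-1/4})$, because all weights are at least $1$.

So after a number of sweeps bounded in terms of $n$, $\eta$ and $\varepsilon$, the iterate lies in $[1-2\varepsilon,1]^K$ and the step size is at most $\varepsilon$. This box is contained in $S^*$, and later gradient steps stay inside it. From then on, projections have no effect.

**Step 3: Releasing the iterate.** In the last $\lfloor(1-5\varepsilon)\sqrt N/\eta\rfloor$ sweeps, always use cost $0$. The gradient steps lower every coordinate by $1-5\varepsilon+o(1)$ in total. Throughout, the coordinates are at least $3\varepsilon-o(1)$ and within $2\varepsilon+o(1)$ of each other. For large $T$, the largest is thus at most twice the smallest, so the iterate stays in $S^*$ and projections still have no effect. At the end, every coordinate is at most $5\varepsilon+o(1)$.

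**Step 4: Combination.** Compare with $w\equiv0$. All losses are affine on $[0,1]$, so the regret against $w$ equals $\sum_tg^tx^t$. Inequality (8) is an equality after the first $O(1)$ steps. Summing it gives
$$2\eta\,\mathrm{Regret}(T)\ge K\sqrt N\Big((1-2\varepsilon)^2-25\varepsilon^2+2\eta^2-o(1)\Big).$$
Since $K\sqrt N=(1+o(1))\sqrt{KT}$, letting $\varepsilon\to0$ completes the proof. ∎
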